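# The Exact Bi-Criteria Threshold for Reducing the Maximum Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

In the flow reduction problem, edges of least total cost are removed from a directed network so that the maximum $s$-$t$ flow drops to at most $k$. An $(\alpha,\beta)$-approximation may pay $\alpha$ times the optimal cost and leave a flow of $\beta k$. Such an algorithm is known whenever $1/\alpha+1/\beta\le 1$. Assuming that $\mathbf{NP}\not\subseteq\bigcap_{\gamma>0}\mathbf{DTIME}(2^{n^\gamma})$, we prove that no other pair of constants is achievable in polynomial time. This holds even if all capacities are 1, and also if all costs are 1.

Under the same assumption, we determine the achievable ratios for directed $s$-$t$ cuts with any fixed number of budgets. We also rule out a $(2-\epsilon)$-approximation for total weighted completion time on one machine with precedence constraints. All these results follow from a gap theorem for vertex expansion in layered graphs. Its new step is a polynomial time reduction that turns a small dense subhypergraph into large sets that almost do not expand.

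## 1 Introduction

We consider two problems in which a cut has to be good in more than one respect. In the first, the edges of the cut are either paid for or left to carry flow. In the second, every edge has several weights, and each weight has its own budget.

**Definition 1 (Flow Reduction Problem).** *We are given a directed graph with nodes $s,t$, an integral capacity and removal cost for every edge, and a threshold $k$. Let $OPT$ be the least cost of a set of edges whose removal leaves a maximum $s$-$t$ flow of at most $k$. An $(\alpha,\beta)$-approximation outputs a set of cost at most $\alpha\cdot OPT$ whose removal leaves a maximum flow of at most $\beta k$.*

**Definition 2 ($d$-Budget Cut Problem).** *We are given a directed graph with nodes $s,t$, nonnegative edge weights $w_1,\dots,w_d$ and positive budgets $B_1,\dots,B_d$. Provided that some $s$-$t$ cut meets all the budgets, an $(\alpha_1,\dots,\alpha_d)$-approximation outputs an $s$-$t$ cut $C$ with $w_i(C)\le\alpha_iB_i$ for every $i$.*

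Flow reduction models the choice of transactions to audit in a banking system [11], as well as attacks on supply networks [20, 23]. For every $\epsilon>0$ it has a $(1+\epsilon,1+\frac1\epsilon)$-approximation [7, 11]. The idea is to merge the two objectives into one weighted sum, which can be minimized exactly. The loss arises because the whole sum may end up in a single objective.

Rounding a linear program and parametric search both lead to this same trade-off. It is natural to ask whether a more sophisticated method does better, for example whether a $(1.9,1.9)$-approximation exists. We show that, unless NP has subexponential time algorithms, no point of the trade-off can be improved.

## 2 Results

Let $\mathbf{SUBEXP}=\bigcap_{\gamma>0}\mathbf{DTIME}(2^{n^\gamma})$. Our lower bounds assume $\mathbf{NP}\not\subseteq\mathbf{SUBEXP}$, which follows from the Exponential Time Hypothesis. All approximation ratios are fixed rational numbers that are at least 1.

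**Theorem 3** *Assume $\mathbf{NP}\not\subseteq\mathbf{SUBEXP}$. The flow reduction problem has a polynomial time $(\alpha,\beta)$-approximation if and only if*
$$\frac1\alpha+\frac1\beta\le1 .$$
*The same is true for acyclic networks in which all capacities are 1, and for acyclic networks in which all removal costs are 1.*

**Theorem 4** *Assume $\mathbf{NP}\not\subseteq\mathbf{SUBEXP}$ and fix $d\ge2$. The $d$-budget cut problem has a polynomial time $(\alpha_1,\dots,\alpha_d)$-approximation if and only if $\sum_i1/\alpha_i\le1$.*

In particular, $d$ is the best ratio for minimizing the largest of $d$ weights of a directed $s$-$t$ cut.

Both theorems come from one gap problem. The *density* of a set in a finite universe is the fraction of the universe that it contains.

**Definition 5 (Layered Expansion Problem).** *An instance of $LE(d,\epsilon)$ is a directed graph with layers $V_1,\dots,V_d$, in which every edge goes from a layer to the next one. Let $V$ be its vertex set. The task is to distinguish between two cases:*

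1. *(Yes) There are nested sets $Y_x$, for $x\in[0,1]$, with $Y_0=\emptyset$ and $Y_1=V$. No edge leaves $Y_x$, and the density of $Y_x$ in every layer is within $\epsilon$ of $x$.*
2. *(No) For every $i<d$, every set of density at least $\epsilon$ in $V_i$ has out-neighbors of density at least $1-\epsilon$ in $V_{i+1}$.*

**Theorem 6** *For every $d\ge2$ and $\epsilon,\gamma>0$ there is a deterministic reduction from 3SAT to $LE(d,\epsilon)$ that runs in time $2^{O(n^\gamma)}$. Hence a polynomial time algorithm for $LE(d,\epsilon)$ implies $\mathbf{NP}\subseteq\mathbf{SUBEXP}$.*

The case $d=2$ has two further consequences, both previously obtained from strengthenings of the Unique Games Conjecture.

**Corollary 7** *Assume $\mathbf{NP}\not\subseteq\mathbf{SUBEXP}$ and fix $0<\epsilon<\frac14$. No polynomial time algorithm can:*

1. *distinguish bipartite graphs with $n$ vertices on each side that contain a biclique with $(\frac12-\epsilon)n$ vertices on each side from those that contain none with $\epsilon n$ vertices on each side;*
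2. *approximate within $2-\epsilon$ the minimum total weighted completion time on one machine with precedence constraints.*

We do not prove NP-hardness, and our flow and cut results concern directed networks. The only step that takes more than polynomial time is the starting point, Theorem 9.

## 3 Related Work

Wood [23] and Phillips [20] proved that reducing the maximum flow is strongly NP-hard. Papadimitriou and Yannakakis [19] did the same for $s$-$t$ cuts with two budgets. The $(1+\epsilon,1+\frac1\epsilon)$ trade-off is due to Burch et al. [7]. Chuzhoy et al. [10] obtained it for unit capacities, where the problem is called $k$-route cut.

Gonshorovitz [11] proved the trade-off for the problem of Definition 1. His algorithm has the stronger guarantee that only one of the two criteria is violated. Theorem 3 shows that its ratios are optimal even among algorithms that may violate both.

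On the hardness side, [10] ruled out constant single-criterion ratios under the Random $k$-AND assumption, and Chestnut and Zenklusen [9] gave a reduction from densest $k$-subgraph. These results do not determine the bi-criteria trade-off.

For two layers, gaps like that of Definition 5 were proved by Bansal and Khot [3] and by Bhangale et al. [5] under strong variants of the Unique Games Conjecture, and by Manurangsi [16] under the Small Set Expansion Hypothesis. Those gaps can also be used in the reduction of Section 7.1. Bazzi and Norouzi-Fard [4] conjectured NP-hardness for a version with many layers, and derived scheduling lower bounds from it.

Under our assumption, the closest results are the quasi-random PCP of Khot [14] and the hardness of bipartite expansion of Khot and Saket [15]; see also Hair and Sahai [12]. In their Yes case, a set of density $p$ has neighbors of density at most $\delta$, where $p$ is far smaller than $\delta$. For our purposes the two densities must be almost equal. Closing this gap is our main contribution, and it occupies Sections 5 and 6. The argument is inspired by the sharp threshold theorems of Margulis [17] and Talagrand [21].

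A recent preprint [18] proves that uniform sparsest cut is NP-hard to approximate within every constant. A version of that theorem which also controls the size of the sparse cut would give another route to the threshold of Theorem 3. It concerns edge expansion rather than vertex expansion, and we do not use it.

## 4 General Background

A hypergraph $(U,\mathcal E)$ has a set $U$ of *points* and a multiset $\mathcal E$ of nonempty subsets of $U$. Random points and random hyperedges are uniform and independent.

**Definition 8** *An instance of $DS(K,\delta,p)$ is a hypergraph $(U,\mathcal E)$. The task is to distinguish between two cases:*

1. *(Yes) Some $S\subseteq U$ of density at most $\delta$ contains at least a $p$ fraction of the hyperedges.*
2. *(No) Every $S\subseteq U$ of density at most $K\delta$ contains at most a $p/K$ fraction of the hyperedges.*

**Theorem 9** *For every $K>1$ and $\gamma>0$ there are constants $\delta,p\in(0,1/K]$ and a deterministic reduction from 3SAT to $DS(K,\delta,p)$ that runs in time $2^{O(n^\gamma)}$.*

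This is essentially the result of [15], and we claim no novelty for it. Since the order of the quantifiers matters to us, Appendix A gives a proof.

We also use the Efron–Stein inequality [6, Theorem 3.1]. Let $Z$ be a bounded function of $m$ independent random variables, and let $Z_i$ be any bounded function of all of them except the $i$-th. Then
$$\mathrm{Var}(Z)\le\sum_{i=1}^m\mathbf E[(Z-Z_i)^2]. \tag{1}$$

## 5 The State Model

Fix a hypergraph $(U,\mathcal E)$. The vertices of our layered graph will be short lists of hyperedges and points.

**Definition 10** *A state is a pair $(A,W)$, where $A$ is a finite sequence of hyperedges and $W$ is a finite sequence of points. We write $(A,W)\preceq(A',W')$ if:*

1. *every point of $W$ appears in $W'$, and*
2. *every hyperedge of $A$ appears in $A'$ or contains a point of $W'$.*

*A function $f$ from states to $\{0,1\}$ is monotone if it is nondecreasing with respect to $\preceq$.*

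The relation $\preceq$ is transitive and ignores the order of the sequences. Appending a hyperedge or a point moves a state upwards. So does replacing a hyperedge by one of its points. Writing concatenation as juxtaposition, we have
$$(Ae,W)\preceq(A,Wz)\qquad\text{for every } z\in e. \tag{2}$$

In the Yes case, consider the property of having a point of $S$ or a hyperedge contained in $S$. This property is monotone, and its probability grows slowly as random hyperedges and points are added. The next lemma shows that in the No case every monotone property behaves differently: once it has noticeable probability on hyperedges alone, a small addition makes it almost certain.

**Lemma 11** *Let $(U,\mathcal E)$ be a No instance of $DS(K,\delta,p)$, let $f$ be monotone, and let $a,h,b$ be positive integers. Put*
$$\rho=\Pr_{A\in\mathcal E^a}[f(A,\emptyset)=1],\qquad \rho'=\Pr_{A\in\mathcal E^{a+h},\,W\in U^b}[f(A,W)=0].$$
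*Then*
$$\rho\,(\rho')^2\le\frac{a+h}{K}\left(\frac1{\delta bh}+p\right).$$

**Proof** Choose $J$ uniformly from $\{0,\dots,b-1\}$, and let $W$ consist of $J$ random points. For a sequence $A$ of hyperedges define
$$u(A)=\mathbf E_W[f(A,W)],\qquad \Delta(A,e)=u(Ae)-u(A)\in[0,1].$$
We will show that $u$ has small variance.

For a state with $f(A,W)=0$, let $S(A,W)=\{z: f(A,Wz)=1\}$. By (2),
$$f(Ae,W)=1\quad\Longrightarrow\quad e\subseteq S(A,W). \tag{3}$$
Call $(A,W)$ *critical* if $f(A,W)=0$ and $S(A,W)$ has density greater than $K\delta$.

Fix $A$. When $b$ random points are appended one at a time, $f$ changes its value at most once. Since $J$ is uniform, a further random point $z$ satisfies
$$\Pr_{W,z}[f(A,W)=0,\ f(A,Wz)=1]\le\frac1b .$$
Hence, for every $A$, the state $(A,W)$ is critical with probability at most $\theta=1/(K\delta b)$.

Let $\xi(A,e)$ be the probability over $W$ that $f(A,W)=0$, $f(Ae,W)=1$, and $(A,W)$ is not critical. Then $\Delta(A,e)\le\theta+\xi(A,e)$. By (3) and the No condition, $\mathbf E_e[\xi(A,e)]\le p/K$. As $0\le\Delta\le1$, we have $\Delta^2\le\theta\Delta+\xi$, and so
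$$\mathbf E_e[\Delta(A,e)^2]\le\theta\,\mathbf E_e[\Delta(A,e)]+\frac pK. \tag{4}$$

Let $\bar u_m$ be the mean of $u$ over $\mathcal E^m$. These means are nondecreasing and lie in $[0,1]$. Thus some $m\in\{a+1,\dots,a+h\}$ has $\bar u_m-\bar u_{m-1}\le1/h$.

Apply (1) to $Z=u(A)$ for random $A\in\mathcal E^m$, where $Z_i$ is the value of $u$ after deleting the $i$-th hyperedge. The function $u$ is symmetric, so (4) gives
$$\mathrm{Var}(Z)\le m\left(\frac\theta h+\frac pK\right)\le\frac{a+h}K\left(\frac1{\delta bh}+p\right).$$

On the other hand, $Z=1$ whenever the first $a$ hyperedges alone give $f=1$, which has probability $\rho$. By monotonicity, $\mathbf E[Z]\le1-\rho'$. Therefore $\mathrm{Var}(Z)\ge\rho(\rho')^2$. □

## 6 The Layered Expansion Problem

Theorem 6 follows by composing Theorem 9 with the following reduction.

**Theorem 12** *For every $d\ge2$ and $0<\epsilon\le\frac12$ there is a $K$ such that, for all constants $\delta,p\in(0,1/K]$, the problem $DS(K,\delta,p)$ reduces to $LE(d,\epsilon)$ in deterministic polynomial time.*

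### 6.1 The Reduction

Let $L=\lceil\frac2\epsilon\ln\frac2\epsilon\rceil$, and choose $K$ so that
$$\frac{\ln(4/\epsilon)+2}{K}\left(\frac{128\,dL^d}{\epsilon^2}+1\right)\le\left(\frac\epsilon2\right)^3. \tag{5}$$
This choice does not depend on $\delta$ or $p$. Set
$$a_1=\left\lceil\frac{\ln(4/\epsilon)}p\right\rceil,\qquad h=\left\lfloor\frac{\epsilon}{8dp}\right\rfloor,\qquad b=\left\lfloor\frac{\epsilon}{4\delta L^d}\right\rfloor,$$
$$a_{i+1}=a_i+h,\qquad b_1=0,\qquad b_{i+1}=Lb_i+b .$$
By (5) and $\delta,p\le1/K$, both $h$ and $b$ are positive. Consequently
$$h\ge\frac{\epsilon}{16dp},\qquad \delta b\ge\frac{\epsilon}{8L^d},\qquad a_d\le\frac{\ln(4/\epsilon)+2}p,\qquad \delta b_d\le\frac\epsilon4. \tag{6}$$

**Algorithm**

Input: A hypergraph $(U,\mathcal E)$.
Output: A graph with $d$ layers.

1. Duplicate all hyperedges equally often, until $|\mathcal E|\ge4a_1/\epsilon$.
2. Let layer $i$ be the set of states $V_i=\mathcal E^{a_i}\times U^{b_i}$.
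3. Add an edge from $v\in V_i$ to $v'\in V_{i+1}$ whenever $v\preceq v'$.

All $a_i$ and $b_i$ are constants, so the running time is polynomial.

### 6.2 Correctness

**Proof (Theorem 12).** *The Yes case.* Let $S$ be the promised set. List $\lceil p|\mathcal E|\rceil\le2p|\mathcal E|$ of the hyperedges that it contains as $e_1,e_2,\dots$. Copies of a hyperedge are regarded as distinct.

Call a state *$j$-active* if one of $e_1,\dots,e_j$ is among its hyperedges or one of its points lies in $S$. Suppose that $v$ is $j$-active and $v\preceq v'$. Every point of $v$ appears in $v'$. A listed hyperedge of $v$ either appears in $v'$ or contains a point of $v'$, which then lies in $S$. So $v'$ is $j$-active, and no edge leaves the set of $j$-active states.

The density of this set in $V_1$ is
$$\pi_j=1-(1-j/|\mathcal E|)^{a_1}.$$
By a union bound, its density in every layer is between $\pi_j$ and $\pi_j+2p\cdot dh+\delta b_d\le\pi_j+\epsilon/2$.

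The sequence $\pi_j$ starts at 0, grows in steps of at most $a_1/|\mathcal E|\le\epsilon/4$, and reaches at least $1-e^{-pa_1}\ge1-\epsilon/4$. For $0<x<1$, take the least $j$ with $\pi_j\ge x-\epsilon/4$, and let $Y_x$ be the set of $j$-active states. Then $\pi_j\le x$, so these nested sets have the required densities.

*The No case.* Let $X\subseteq V_i$ have density at least $\epsilon$. Call $W_0\in U^{b_i}$ *good* if $(A,W_0)\in X$ for at least an $\epsilon/2$ fraction of all $A\in\mathcal E^{a_i}$. At least an $\epsilon/2$ fraction of all $W_0$ are good.

The points of a random state of $V_{i+1}$ form $L$ blocks of length $b_i$, followed by $b$ further points. With probability at least $1-(1-\epsilon/2)^L\ge1-\epsilon/2$, some block $W_0$ is good. Condition on the $L$ blocks and fix such a $W_0$. Define
$$f(A,W)=1\iff (A_0,W_0)\preceq(A,W_0W)\ \text{ for some } (A_0,W_0)\in X .$$
This function is monotone. Apply Lemma 11 with $a=a_i$. We have $\rho\ge\epsilon/2$, and by (5) and (6) the bound in the lemma is at most $(\epsilon/2)^3$. Hence $\rho'\le\epsilon/2$.

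If $f$ equals 1 on the hyperedges and the last $b$ points of the random state, then that state is an out-neighbor of $X$. Altogether this happens with probability at least $1-\epsilon$. □

## 7 The Flow Reduction Problem

### 7.1 Two Criteria

**Proof (Theorem 3).** If $1/\alpha+1/\beta\le1$, use the algorithm of [11, Theorem 6] with parameter $\alpha-1$. Its ratios are $\alpha$ and $\alpha/(\alpha-1)\le\beta$.

Otherwise choose a rational $x$ with $1-1/\beta<x<1/\alpha$, and then $\epsilon>0$ so small that
$$\alpha(x+\epsilon)<(1-\epsilon)^2,\qquad\beta(1-x+\epsilon)<(1-\epsilon)^2. \tag{7}$$
Take an instance of $LE(2,\epsilon)$, and let $n_i=|V_i|$. Add an edge from $s$ to every vertex of $V_1$, and from every vertex of $V_2$ to $t$. Use the following values:

| Edges | Capacity | Removal cost |
|---|---|---|
| $s\to V_1$ | $1$ | $n_2$ |
| $V_1\to V_2$ | $n_1$ | $n_2$ |
| $V_2\to t$ | $n_1$ | $1$ |

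The threshold is $k=\lfloor(1-x+\epsilon)n_1\rfloor$.

In the Yes case, remove the edges from $Y_x\cap V_2$ to $t$. This costs at most $(x+\epsilon)n_2$. No vertex of $Y_x\cap V_1$ can now reach $t$, so the flow is at most $k$. By (7), an $(\alpha,\beta)$-approximation returns a solution with cost below $(1-\epsilon)^2n_2$ and flow below $(1-\epsilon)^2n_1$.

In the No case there is no such solution. A set of cost below $(1-\epsilon)n_2$ consists of edges into $t$, and it blocks less than a $1-\epsilon$ fraction of $V_2$. The vertices of $V_1$ whose out-neighbors are all blocked therefore have density below $\epsilon$. All other vertices of $V_1$ can send one unit simultaneously, so the flow exceeds $(1-\epsilon)n_1$.

Thus the algorithm decides $LE(2,\epsilon)$, and Theorem 6 applies.

*Unit capacities.* Let $C=\lceil n_1/\epsilon\rceil$. Replace every edge of capacity $n_1$ by $C$ parallel edges of capacity 1. Edges into $t$ cost 1, and all other edges cost $Cn_2$. The Yes solution now costs at most $(x+\epsilon)Cn_2$.

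Call a vertex of $V_2$ blocked if fewer than $n_1$ of its edges to $t$ remain. Blocking it costs at least $(1-\epsilon)C$. So a solution of cost below $(1-\epsilon)^2Cn_2$ blocks less than a $1-\epsilon$ fraction of $V_2$, and the argument above applies.

*Unit costs.* Let $C=\lceil n_2/\epsilon\rceil$. Use $C$ copies of capacity 1 for each edge out of $s$. Use $n_2$ copies of each middle edge and one copy of each edge into $t$, all of capacity $Cn_1$. Multiply the threshold by $C$. The Yes solution is unchanged.

Removing fewer than $(1-\epsilon)n_2$ edges leaves a copy of every middle edge, and at least $(1-\epsilon)C$ copies of every edge out of $s$. In the No case the flow is then more than $(1-\epsilon)^2Cn_1$, and (7) again separates the cases. □

### 7.2 Many Criteria

**Proof (Theorem 4).** Suppose that $\sum_i1/\alpha_i\le1$. Compute a minimum cut for the weights $\sum_iw_i/(\alpha_iB_i)$. If some cut meets the budgets, this minimum is at most 1. Every term of the sum is then at most 1, as required.

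Otherwise choose positive rationals $x_i<1/\alpha_i$ with $\sum_ix_i=1$. Choose $\epsilon$ so that $B_i=x_i+2\epsilon$ satisfies $\alpha_iB_i<1-2\epsilon$ for every $i$.

Take an instance of $LE(d,\epsilon)$, connect $s$ to $V_1$ and connect $V_d$ to $t$. Split every vertex of $V_i$ into an entry and an exit, joined by an edge of weight $1/|V_i|$ under $w_i$ and weight 0 under the other functions. All remaining edges have weight 1 under every function. A cut within the relaxed budgets therefore amounts to deleting vertices from the layers.

In the Yes case put $y_i=1-x_1-\dots-x_i$, and delete $Y_{y_{i-1}}\setminus Y_{y_i}$ from layer $i$. This meets budget $i$. By induction, every surviving vertex of $V_i$ that is reachable from $s$ lies in $Y_{y_i}$. Since $Y_{y_d}=\emptyset$, we have a cut.

In the No case suppose that less than a $1-2\epsilon$ fraction of each layer is deleted. The reachable surviving vertices have density at least $\epsilon$ in $V_1$. If this holds in $V_i$, then their density in $V_{i+1}$ is at least $(1-\epsilon)-(1-2\epsilon)=\epsilon$. Hence $t$ is reachable, and no cut meets the relaxed budgets. □

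### 7.3 Bicliques and Scheduling

The two reductions below are standard; see [3, 22].

**Proof (Corollary 7).** Take an instance of $LE(2,\epsilon')$, with $\epsilon'$ sufficiently small compared to $\epsilon$.

For the first item, duplicate the vertices of each layer equally often so that the layers have the same size, and take the bipartite complement. In the Yes case, $Y_{1/2}\cap V_1$ and $V_2\setminus Y_{1/2}$ form a biclique. In the No case, no biclique has density greater than $\epsilon'$ on both sides.

For the second item, each vertex of $V_2$ is a job of length $1/|V_2|$ and weight 0. Each vertex of $V_1$ is a job of length 0 and weight $1/|V_1|$, which must follow all of its out-neighbors. The objective equals the integral over time of the unfinished weight.

In the Yes case, run the jobs of $V_2$ in the order in which they enter the sets $Y_x$, and run each job of $V_1$ as early as possible. All of $Y_x$ is finished by time $x+\epsilon'$. The unfinished weight at time $\tau$ is thus at most $1-\tau+2\epsilon'$, and the objective is at most $\frac12+2\epsilon'$.

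In the No case, the finished weight is below $\epsilon'$ before time $1-\epsilon'$. The objective is therefore at least $(1-\epsilon')^2$. □

## A Proof of Theorem 9

We follow the route of Khot [14] and Khot and Saket [15], from the minimum distance of codes through low degree polynomials. Besides the Schwartz–Zippel lemma, we use two published results.

**Theorem 13 ([2, 8])** *Given a binary linear code and a positive integer $w$, it is NP-hard under deterministic reductions to distinguish minimum distance at most $w$ from minimum distance greater than $64w$.*

**Theorem 14 ([1, 13])** *For every $D$ and $\zeta>0$ there is $\zeta'>0$ such that the following holds for all sufficiently large fields $\mathbb F$ and all $N$. Suppose that, on a random line, the expected best agreement of $f:\mathbb F^N\to\mathbb F$ with a univariate polynomial of degree at most $D$ is at least $\zeta$. Then $f$ agrees with some polynomial of degree at most $D$ on at least a $\zeta'$ fraction of $\mathbb F^N$.*

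The constants are chosen in the order $D,\ell,T,R,\eta$, where $R$ is a power of 2. Asymptotic notation refers to the size $n$ of the formula, with these constants fixed. Formulas of bounded size are solved directly.

### A.1 A Code

We first construct a linear code $\mathcal C\subseteq\mathbb F^M$, where $\mathbb F$ is an extension of $\mathbb F_R$ of size $q$ and $n\le q\le M=O(n^c)$ for an absolute constant $c$. It has the following properties:

- If the formula is satisfiable, some nonzero word vanishes on at least a $2^{-T}$ fraction of the coordinates.
- Otherwise every nonzero word vanishes on at most a $3\cdot4^{-T}$ fraction.

Start with Theorem 13. Pad the code with zeros so that its length $M_0\ge\max(n,2w)$ is a power of 2. Let $q$ be the least power of $R$ that is at least $M_0^2$. Extending the scalars to $\mathbb F$ preserves the minimum distance, as is seen by expanding a word in a basis of $\mathbb F$ over $\mathbb F_2$.

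A *basic test* reads $\lfloor M_0/(2w)\rfloor$ pairwise independent uniform coordinates, and accepts if all are zero. There are $M_0^2$ basic tests. A word of weight at most $w$ passes at least half of them. By Chebyshev's inequality, a word of weight greater than $64w$ passes at most a $1/16$ fraction.

A *combined test* draws $2\cdot4^T$ pairwise independent basic tests, and runs $T$ independent uniform choices among them. A word of the first kind passes with probability at least $2^{-T}$, by Jensen's inequality. A word of the second kind passes more than a quarter of the drawn tests with probability at most $4^{-T}$, by Chebyshev's inequality. So it passes the combined test with probability at most $2\cdot4^{-T}$.

The code $\mathcal C$ has a coordinate $\sum_i\xi^iy_{j_i}$ for every combined test $(j_1,j_2,\dots)$ and every $\xi\in\mathbb F$, where $y$ ranges over the extended code. If the test accepts, this coordinate is zero. Otherwise it is zero for only an $o(1)$ fraction of the $\xi$. This gives both properties, with $M=O(M_0^6)$.

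### A.2 A Check on Polynomials

Fix $D>3c/\gamma$ and let $m=\lfloor M^{1/D}\rfloor+1$. Pad $\mathcal C$ with zeros and index its coordinates by $[m]^D$. Write $\mathcal C=\ker H$ for a square matrix $H$. There is at least one padded coordinate, so $H\ne0$, and we scale it so that some entry $H_{a^\circ b^\circ}$ is 1.

Let $\Omega=(\mathbb F^{m\times m\times m})^D$. Its dimension is $N=Dm^3$, and $|\Omega|=2^{O(n^\gamma)}$. Tensor products of tuples $u,v,w\in(\mathbb F^m)^D$ are taken componentwise. For $a\in[m]^D$, let $e_a$ be the corresponding tuple of unit vectors. Let $I$ be the tuple of identity matrices, and put
$$H(u,v)=\sum_{a,b}H_{ab}\prod_iu_i(a_i)v_i(b_i).$$

A polynomial $P$ on $\Omega$ of degree at most $D$ *passes the check* if it satisfies the equations below. All parameters are uniform, and $j$ ranges over the $M$ unpadded coordinates.

1. $P(\dots,Z_i+\xi Z_i',\dots)=P(\dots,Z_i,\dots)+\xi P(\dots,Z_i',\dots)$ for each $i\le D$.
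2. $P(u\otimes v\otimes w)=H(u,v)\,P(e_{a^\circ}\otimes e_{b^\circ}\otimes w)$.
3. $P(u\otimes I)=0$.
4. $P(e_{a^\circ}\otimes e_{b^\circ}\otimes e_j)=0$.

These are homogeneous linear equations in the values of $P$ at $3D+4$ points.

For a vector $y$, let $P_y(Z)=\sum_{a,b,j}H_{ab}\,y_j\prod_iZ_i(a_i,b_i,j_i)$. It satisfies items 1 and 2 identically. It satisfies item 3 identically exactly when $Hy=0$, and item 4 reads $y_j=0$. So for a satisfiable formula, some nonzero $P$ passes with probability at least $2^{-T}$.

Now let the formula be unsatisfiable and let $P\ne0$. If one of items 1–3 is not an identity, then $P$ passes with probability at most $3D/q$. Otherwise $P$ is multilinear by item 1. Item 2, applied to unit vectors, shows that $P=P_y$ for some $y\ne0$. Item 3 gives $y\in\mathcal C$. In both cases $P$ passes with probability at most $3\cdot4^{-T}$.

### A.3 The Hypergraph

Let $\tau=3D+6$, $\ell=2\binom{\tau+D}D+3$ and $U=\Omega\times\mathbb F$. A random hyperedge is produced as follows.

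1. Draw a check, with points $\omega_1,\dots,\omega_{\tau-2}$. Draw two more uniform points $\omega_{\tau-1},\omega_\tau\in\Omega$. Define $\varphi(\sigma)=\sum_j\sigma_j\omega_j$ for $\sigma\in\mathbb F^\tau$.
2. Let $\mathcal Q$ be the space of polynomials $Q$ on $\mathbb F^\tau$ of degree at most $D$ that satisfy the equations of the check, with the value of $Q$ at the $j$-th unit vector in place of $P(\omega_j)$.
3. Draw $\sigma^1,\dots,\sigma^\ell\in\mathbb F^\tau$ independently. Draw $z\in\mathbb F^\ell$ uniformly, subject to $\sum_iz_iQ(\sigma^i)=0$ for all $Q\in\mathcal Q$.
4. Output $\{(\varphi(\sigma^i),z_i):i\le\ell\}$.

Note that $P\circ\varphi\in\mathcal Q$ exactly when $P$ passes the check. The number of choices for $z$ divides $q^\ell$, so the distribution can be written as a multiset in time $2^{O(n^\gamma)}$. Put
$$\delta=2/R,\qquad p=2^{-T}R^{1-\ell}.$$

**Satisfiable formulas.** Take the nonzero $P$ found above. Let $S=\{(x,z):\mathrm{Tr}(zP(x))=0\}$, where $\mathrm{Tr}$ is the trace onto $\mathbb F_R$. Its density is at most $1/R+D/q\le\delta$.

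When $P$ passes the check, the $\ell$ values $\mathrm{Tr}(z_iP(\varphi(\sigma^i)))$ sum to zero. They are $\mathbb F_R$-linear in $z$, so they all vanish with probability at least $R^{1-\ell}$. Thus $S$ contains at least a $p$ fraction of the hyperedges.

**Unsatisfiable formulas.** We use two elementary facts.

First, condition on the check. For all but an $O(1/q)$ fraction of the pairs $\sigma,\sigma'$, the points $\varphi(\sigma),\varphi(\sigma')$ are independent and uniform. Hence the average of a fixed bounded function along $\varphi$ differs from its average over $\Omega$ by $o(1)$ in mean square.

Second, let $Q_1,\dots,Q_J$ be distinct polynomials of degree at most $D$, and let $v$ be a real function. Then
$$\sum_{i=1}^J\big(\mathbf E_x\,v(x,Q_i(x))\big)^2\le\Big(1+\frac{JD}q\Big)\,\mathbf E_x\sum_{a\in\mathbb F}v(x,a)^2. \tag{8}$$
Indeed, the indicators of the graphs of the $Q_i$ are unit vectors with pairwise inner products in $[0,D/q]$.

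Let $S\subseteq U$ have density $\mu$ and indicator $g$. For a nontrivial additive character $\chi$ of $\mathbb F$, put
$$\hat g(x,a)=\mathbf E_z[g(x,z)\chi(az)],\qquad A(Q)=\mathbf E_\sigma|\hat g(\varphi(\sigma),Q(\sigma))| .$$
Expand $\prod_ig(\varphi(\sigma^i),z_i)$ in characters and average over $z$. Only frequency vectors of the form $(Q(\sigma^i))_i$ with $Q\in\mathcal Q$ survive. Averaging over the $\sigma^i$ gives
$$\Pr[e\subseteq S]\le\mathbf E\sum_{Q\in\mathcal Q}A(Q)^\ell. \tag{9}$$

By Parseval's identity and (8), the $j$-th largest value of $A(Q)^2$ is at most $\min(1,1/j+D/q)$. Splitting the sum at $j=q/D$ gives
$$\sum_{Q}A(Q)^{\ell-1}\le\sum_{j\ge1}\frac4{j^2}+q^{\binom{\tau+D}D}\Big(\frac{2D}q\Big)^{(\ell-1)/2}\le8. \tag{10}$$

**Lemma 15** *For every constant $\eta>0$ there is a set $\mathcal P$ of $O(1)$ polynomials on $\Omega$, of degree at most $D$, with the following property. With probability at least $1-\eta$, every $Q$ of degree at most $D$ with $A(Q)>\eta$ equals $P\circ\varphi$ for some $P\in\mathcal P$.*

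**Proof** For each $x$, at most $J=\lceil4/\eta^2\rceil$ values $a$ have $|\hat g(x,a)|\ge\eta/2$. List them in tables $f_1,\dots,f_J:\Omega\to\mathbb F$. If $A(Q)>\eta$, then $Q$ agrees with some $f_i\circ\varphi$ on at least a fraction $\rho=\eta/(2J)$ of the points.

Fix one table $f$, and apply Theorem 14 with $\zeta=\rho\eta/(4J)$. Let $\mathcal P_f$ contain the polynomials whose agreement with $f$ is at least $\zeta'/2$. By (8) there are $O(1)$ of them.

Obtain $f'$ by giving a random value to every point where $f$ agrees with a member of $\mathcal P_f$. On the unchanged points, every polynomial has agreement below $\zeta'/2$. By Hoeffding's inequality, a fixed polynomial gains $\zeta'/2$ on the changed points with probability $\exp(-\Omega(q^N))$. There are at most $q^{(N+1)^D}$ polynomials, so we can fix $f'$ with no agreement as large as $\zeta'$. Its expected best agreement on a random line is then below $\zeta$.

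Suppose that some $Q$ has agreement at least $\rho$ with $f\circ\varphi$, and differs from $P\circ\varphi$ for all $P\in\mathcal P_f$. Then $Q$ has agreement at least $\rho-o(1)$ with $f'\circ\varphi$. The same holds in expectation on a random line of $\mathbb F^\tau$. Without conditioning, the image of that line is $o(1)$-close to a uniform line of $\Omega$. So this event has probability at most $\zeta/\rho+o(1)\le\eta/J$. Take $\mathcal P=\bigcup_i\mathcal P_{f_i}$. □

We can now bound (9). By (10), the terms with $A(Q)\le\eta$ contribute at most $8\eta$, and the failure event of Lemma 15 contributes at most $8\eta$.

For $P\in\mathcal P$, let $A^*(P)=\mathbf E_x|\hat g(x,P(x))|$. By the first fact, $P$ contributes at most
$$\Pr[P\text{ passes}]\cdot A^*(P)^\ell+o(1).$$
We have $A^*(P)\le\mu$, and (8) gives $\sum_{P\in\mathcal P}A^*(P)^2\le\mu+o(1)$. Separating $P=0$ from the other polynomials,
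$$\Pr[e\subseteq S]\le\mu^\ell+3\cdot4^{-T}\mu^{\ell-1}+17\eta .$$

Let $\mu\le K\delta=2K/R$. Choose $T$ with $2^T\ge9K(2K)^{\ell-1}$, then $R\ge3K\,2^T(2K)^\ell$, and then $\eta=p/(51K)$. Each of the three terms is at most $p/(3K)$, and $\delta,p\le1/K$. This proves Theorem 9. □
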